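# Selections of convex-valued nonexpansive mappings between Hilbert spaces: the sharp modulus in infinite dimension and a planar counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivalued nonexpansive mapping of type-one has a nonexpansive selection. We determine what survives when the type-one condition is dropped. Every nonexpansive mapping from a subset of a Hilbert space to the nonempty closed convex subsets of a Hilbert space has a selection with modulus of continuity $O(t\sqrt{\log(1/t)})$ on bounded sets. The classical nearest-point selection gives only $O(\sqrt t)$. The new modulus is optimal on $\ell_2$, even for compact convex values, and the example proving this has no pseudocontractive selection. We also construct a nonexpansive mapping from the Euclidean plane to the compact convex subsets of $\ell_2$ that has no Lipschitz selection on any disc. Consequently, all compact-convex-valued nonexpansive mappings between two given Hilbert spaces have Lipschitz selections if and only if the domain has dimension at most one or the target is finite dimensional. As an application, every Lipschitz differential inclusion with closed convex values on a Hilbert space contains a flow that is Hölder continuous on bounded sets with every exponent below one.

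**MSC:** 47H04; 47H09; 54C65; 46C05; 34G25

**Keywords:** Multivalued nonexpansive mapping; Type-one mapping; Lipschitz selection; Kirszbraun's theorem; Differential inclusion

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and $D\subset H_1$. Write $CC(H_2)$ for the nonempty closed convex subsets of $H_2$, $KC(H_2)$ for the compact ones among them, and $\mathcal H$ for the Hausdorff distance. A mapping $S:D\to CC(H_2)$ is *nonexpansive* if

$$\mathcal H(Sx,Sx')\le\|x-x'\|,\qquad x,x'\in D. \tag{1.1}$$

The Lipschitz selection problem asks for a mapping $s:D\to H_2$ and a constant $K$ such that

$$s(x)\in Sx,\qquad \|s(x)-s(x')\|\le K\|x-x'\|,\qquad x,x'\in D. \tag{1.2}$$

This problem underlies the iterative treatment of multivalued mappings. An iteration must pick one point of $Sx_n$, and convergence proofs impose hypotheses that control this choice. Chidume and Ezeora [4] assumed that $Sp=\{p\}$ at the common fixed points. Izuchukwu, Isiogugu and Okeke [11], in their viscosity method for split inclusion and fixed point problems, pick a point of

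$$P_Sx:=\{u\in Sx:\|u-x\|=d(x,Sx)\}.$$

They assume that $S$ is of *type-one* in the sense of [10], that is,

$$\|u-v\|\le\mathcal H(Sx,Sy),\qquad u\in P_Sx,\ v\in P_Sy. \tag{1.3}$$

If $S$ is nonexpansive, (1.3) makes $P_S$ a solution of (1.2) with $K=1$. One may hope that (1.3) only reflects a poor way of choosing points, and that a better choice reduces every convex-valued nonexpansive mapping to a well-behaved single-valued one.

Michael's theorem [15] provides a continuous selection; see [19] for a survey. The following quantitative results are classical.

**Theorem 1.1** *Let $S:D\to CC(H_2)$ be nonexpansive.*

1. *If $H_2=\mathbb R^n$ and the values are compact, the Steiner point of $Sx$ solves (1.2) with $K=\sqrt n$ (see [1, Chapter 9], [18]).*
2. *If $D=\mathbb R$, Moreau's sweeping process solves (1.2) with $K=1$ [17].*
3. *For fixed $y_0$, the point of $Sx$ nearest to $y_0$ is a $\frac12$-Hölder function of $x$ on bounded sets [5, 17].*

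Shvartsman [20] extended the first statement to values of bounded dimension in a Banach space. Fefferman and Shvartsman [7] proved finiteness principles for (1.2) in that setting. In the other direction, Przesławski and Yost [18] showed that no Lipschitz rule selects a point from every closed bounded convex subset of an infinite-dimensional Banach space. For related work, see [2] and [3, Chapter 3].

**Remark 1.2** The negative result of [18] uses the hyperspace of convex sets as the domain. Other counterexamples come from fibres of quotient maps between Banach spaces (see [3]). Neither source of examples decides (1.2) for a Hilbert domain: the hyperspace is not Hilbertian, and quotient maps of Hilbert spaces split. We know of no earlier result, for general mappings between Hilbert spaces, that either improves the exponent $\frac12$ or rules out (1.2).

**Question** How regular a selection does a convex-valued nonexpansive mapping between Hilbert spaces always have?

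We answer this as follows.

First, there is always a selection with modulus $O(t\sqrt{\log(1/t)})$ on bounded sets, through any prescribed point of the graph and with constants independent of dimension (Theorem 3.1). For $\alpha$-Hölder mappings on bounded sets, $0<\alpha<1$, no logarithm is lost (Theorem 3.2).

Second, this modulus is optimal on $\ell_2$, even as a one-sided bound (Theorem 3.4). Thus the type-one condition cannot be recovered by choosing points differently or by shrinking the values within the Lipschitz class.

Third, (1.2) already fails for mappings from the plane into $KC(\ell_2)$ (Theorem 3.6). So the first two cases of Theorem 1.1 are the only pairs of Hilbert spaces in which it is always solvable.

Fourth, we apply these results to differential inclusions.

The positive results combine two known tools: Moreau's estimate for projections, and the Lipschitz approximation that follows from Kirszbraun's theorem (compare [9, 16] and [3, Chapter 2]). The new observation is that alternating them halves the error while adding only a constant to the *square* of the Lipschitz constant. The first counterexample is analysed by averaging over the edges of a cube, in the manner of Enflo [6]. The second uses the kinematics of a vehicle with many trailers [14] to obtain a pointwise analogue of the square-sum estimate in Jones's travelling salesman theorem [12].

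## 2 Preliminaries

Logarithms are to base $2$. The metric projection onto a closed convex set $A$ is denoted by $P_A$. A single-valued mapping $s$ on a Hilbert space is *pseudocontractive* if $\langle s(p)-s(q),p-q\rangle\le\|p-q\|^2$ for all $p,q$.

We use two elementary facts. Passing to convex hulls does not increase Hausdorff distance. Also, let $A_l,B_l$ be nonempty compact convex subsets of Hilbert spaces, contained in balls about $0$ with square-summable radii. Then their products are compact convex subsets of the $\ell_2$-sum, and

$$\mathcal H\Big(\prod_lA_l,\prod_lB_l\Big)^2\le\sum_l\mathcal H(A_l,B_l)^2. \tag{2.1}$$

**Lemma 2.1** (Kirszbraun [13]; see [3, Chapter 1]) *Every nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

The next two lemmas are essentially known. We prove the forms that we need.

**Lemma 2.2** *Let $L>0$, $z:D\to H_2$ and $\varepsilon:D\to[0,\infty)$ satisfy*

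$$\|z(x)-z(x')\|^2\le L^2\|x-x'\|^2+\varepsilon(x)^2+\varepsilon(x')^2,\qquad x\ne x'.$$

*Then there is an $L$-Lipschitz mapping $g:D\to H_2$ with $\|g(x)-z(x)\|\le\varepsilon(x)$ for all $x\in D$.*

*Proof* Let $(e_x)_{x\in D}$ be the unit vector basis of $\ell_2(D)$. By hypothesis, $(Lx,\varepsilon(x)e_x)\mapsto z(x)$ is nonexpansive on a subset of $H_1\oplus\ell_2(D)$. Let $G$ be a nonexpansive extension, and put $g(x)=G(Lx,0)$. ∎

**Lemma 2.3** (compare [17]) *Let $A,B\in CC(H_2)$ and $h=\mathcal H(A,B)<\infty$. For $y,y'\in H_2$, put $a=d(y,A)$ and $a'=d(y',B)$. Then*

$$\|P_Ay-P_By'\|^2\le\|y-y'\|^2+2(a+a')h.$$

*Proof* Put $z=P_Ay$ and $z'=P_By'$. Since $\langle y-z,P_Az'-z\rangle\le0$ and $\|z'-P_Az'\|\le h$, we have $\langle y-z,z'-z\rangle\le ah$. Similarly, $\langle y'-z',z-z'\rangle\le a'h$. Adding gives

$$\|z-z'\|^2\le\langle y-y',z-z'\rangle+(a+a')h.$$

Now use $2\langle y-y',z-z'\rangle\le\|y-y'\|^2+\|z-z'\|^2$. ∎

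## 3 Main results

We begin with the existence theorem.

**Theorem 3.1** *Let $D$ be a subset of $H_1$, let $S:D\to CC(H_2)$ be nonexpansive, and let $x_0\in D$ and $y_0\in Sx_0$. Then $S$ has a selection $s$ with $s(x_0)=y_0$ such that, for $x\ne x'$,*

$$\|s(x)-s(x')\|\le6\|x-x'\|\sqrt{\log\frac{2(\|x-x_0\|+\|x'-x_0\|)}{\|x-x'\|}}. \tag{3.1}$$

*Moreover, there are $\sqrt{8n}$-Lipschitz mappings $s_n:D\to H_2$, $n\ge0$, with $s_0\equiv y_0$ and*

$$\|s_l(x)-s_n(x)\|\le3\cdot2^{-n}\|x-x_0\|,\qquad n\le l\le\infty, \tag{3.2}$$

*where $s_\infty=s$.*

*Proof* Start from $s_0\equiv y_0$. Suppose that a $\sqrt{8n}$-Lipschitz mapping $s_n$ has been constructed, and put

$$a_n(x)=d(s_n(x),Sx),\qquad z(x)=P_{Sx}s_n(x).$$

By Lemma 2.3, (1.1) and the inequality $2ah\le4h^2+a^2/4$,

$$\|z(x)-z(x')\|^2\le(8n+8)\|x-x'\|^2+\frac{a_n(x)^2}4+\frac{a_n(x')^2}4.$$

Lemma 2.2 gives a $\sqrt{8(n+1)}$-Lipschitz mapping $s_{n+1}$ with $\|s_{n+1}(x)-z(x)\|\le a_n(x)/2$. Therefore

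$$a_{n+1}(x)\le\tfrac12a_n(x),\qquad\|s_{n+1}(x)-s_n(x)\|\le\tfrac32a_n(x).$$

Since $a_0(x)\le\|x-x_0\|$, we get $a_n(x)\le2^{-n}\|x-x_0\|$. Hence $s_n$ converges pointwise to a mapping $s$ satisfying (3.2). The values of $S$ are closed, so $s$ is a selection. Also $s(x_0)=y_0$.

Let $t=\|x-x'\|>0$ and $R=\|x-x_0\|+\|x'-x_0\|\ge t$. For $n=\lceil\log(R/t)\rceil$,

$$\|s(x)-s(x')\|\le\sqrt{8n}\,t+3\cdot2^{-n}R\le(\sqrt{8n}+3)\,t.$$

Both $n$ and $1$ are at most $\log(2R/t)$, and $\sqrt8+3<6$. This proves (3.1). ∎

**Theorem 3.2** *Let $0<\alpha<1$, let $D\subset H_1$ be bounded, and let $S:D\to CC(H_2)$ satisfy $\mathcal H(Sx,Sx')\le\|x-x'\|^\alpha$. Then $S$ has a selection with*

$$\|s(x)-s(x')\|\le C_\alpha\|x-x'\|^\alpha,$$

*where $C_\alpha$ depends only on $\alpha$.*

*Proof* We may assume that $\Delta=\operatorname{diam}D>0$. Put $\delta_n=2^{-n}\Delta^\alpha$, and define $r_n$ by $r_n^\alpha=\delta_n/16$. Let $s_0$ be constant, equal to a point of some $Sx_0$.

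Suppose that $s_n$ is $K_n$-Lipschitz and $d(s_n(x),Sx)\le\delta_n$ on $D$. For $t=\|x-x'\|$, we have $t^\alpha\le r_n^\alpha(1+t/r_n)$. The error term in Lemma 2.3 is therefore at most

$$4\delta_nt^\alpha\le\frac{\delta_n^2}4\Big(2+\frac{t^2}{4r_n^2}\Big)=\frac{\delta_n^2}2+16r_n^{2\alpha-2}t^2.$$

Apply Lemma 2.2 to $z(x)=P_{Sx}s_n(x)$ with $\varepsilon\equiv\delta_n/2$. We obtain $s_{n+1}$ with

$$K_{n+1}^2=K_n^2+16r_n^{2\alpha-2},\qquad d(s_{n+1}(x),Sx)\le\delta_{n+1},\qquad\|s_{n+1}(x)-s_n(x)\|\le\tfrac32\delta_n.$$

Summing geometric series gives $K_n\le C'_\alpha r_n^{\alpha-1}$ and a selection $s$ with $\|s(x)-s_n(x)\|\le48r_n^\alpha$.

For $0<t\le\Delta$, take the least $n$ with $r_n\le t$. Then $r_n\ge16^{-1/\alpha}t$, and

$$\|s(x)-s(x')\|\le K_nt+96r_n^\alpha\le C_\alpha t^\alpha.\qquad∎$$

We next show that the logarithm in (3.1) is necessary.

Fix $m\ge1$ and put $n=2^m$. For $0\le j\le m$, let $\mathcal B_j$ be the partition of $\{1,\dots,n\}$ into $2^j$ consecutive blocks of equal size. Let $\mathcal B=\bigcup_j\mathcal B_j$, so that $|\mathcal B|=2n-1$. Define $\Omega:\mathbb R^n\to\mathbb R^{\mathcal B}$ by

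$$\Omega_B(x)=\prod_{i\in B}\sin x_i,$$

and put

$$S_m(x)=\Big\{y\in[-1,1]^{\mathcal B}:\ \sum_{B\in\mathcal B_j}|y_B-\Omega_B(x)|\le2^{j-1}\ \text{ for }0\le j\le m\Big\}. \tag{3.3}$$

This set is compact and convex, and it contains $\Omega(x)$. Both spaces carry the Euclidean norm. Let $V=\{-\pi/2,\pi/2\}^n$. For $x\in V$, let $x^i$ be obtained by changing the sign of $x_i$.

**Lemma 3.3** *The following statements hold.*

1. *$\mathcal H(S_m(x),S_m(x'))\le6\|x-x'\|$ for all $x,x'\in\mathbb R^n$.*
2. *If $y(x)\in S_m(x)$ for every $x\in V$, then there are $x\in V$ and $i$ with*
$$\langle y(x)-y(x^i),\Omega(x)-\Omega(x^i)\rangle\ge2(m+1).$$
*For every $x\in V$ and every $i$, we have $\|x-x^i\|=\pi$ and $\|\Omega(x)-\Omega(x^i)\|^2=4(m+1)$.*

*Proof* (1) Define a norm on $\mathbb R^{\mathcal B}$ by

$$\nu(w)^2=\sum_{j=0}^m2^{-j}\Big(\sum_{B\in\mathcal B_j}|w_B|\Big)^2.$$

Let $y\in S_m(x)$, and put $\eta_j=\sum_{B\in\mathcal B_j}|\Omega_B(x)-\Omega_B(x')|$. For each $j$, move the coordinates of $y$ indexed by $\mathcal B_j$ towards those of $\Omega(x')$ by the fraction

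$$\lambda_j=\frac{\eta_j}{2^{j-1}+\eta_j}\le2^{1-j}\eta_j.$$

The resulting point lies in $S_m(x')$. Its coordinates at level $j$ have moved a Euclidean distance of at most $\lambda_j\cdot2\cdot2^{j/2}\le4\cdot2^{-j/2}\eta_j$. By symmetry,

$$\mathcal H(S_m(x),S_m(x'))\le4\,\nu(\Omega(x)-\Omega(x')). \tag{3.4}$$

To estimate the derivative of $\Omega$, let $I\subset\{1,\dots,n\}$ be a random set containing each $i$ independently with probability $\cos^2x_i$. Put

$$p_B=\mathbb P(|I\cap B|=1)=\sum_{i\in B}\cos^2x_i\prod_{l\in B\setminus\{i\}}\sin^2x_l.$$

For a direction $v\in\mathbb R^n$, the product rule and the Cauchy–Schwarz inequality give

$$\Big(\sum_{B\in\mathcal B_j}|\partial_v\Omega_B(x)|\Big)^2\le\|v\|^2\sum_{B\in\mathcal B_j}p_B.$$

Since $2^{-j}=|B|/n$ for $B\in\mathcal B_j$, it follows that

$$\nu(\partial_v\Omega(x))^2\le\|v\|^2\,\mathbb E\sum_{B:\,|I\cap B|=1}\frac{|B|}n. \tag{3.5}$$

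Fix $I$. For $i\in I$, the blocks with $I\cap B=\{i\}$ form a chain. Their total size is less than twice the size of the largest one, say $B_i$. The blocks $B_i$, $i\in I$, are pairwise disjoint, because two intersecting dyadic blocks are nested. Thus the sum in (3.5) is at most $2$.

Integration along a segment gives $\nu(\Omega(x)-\Omega(x'))\le\sqrt2\,\|x-x'\|$. Since $4\sqrt2<6$, (3.4) proves the claim.

(2) For $x\in V$, we have $\Omega_B(x)=\pm1$. Hence (3.3) implies

$$\sum_{B\in\mathcal B_j}y_B(x)\Omega_B(x)\ge2^{j-1}.$$

The difference $\Omega_B(x)-\Omega_B(x^i)$ equals $2\Omega_B(x)$ for the $m+1$ blocks containing $i$, and vanishes for the others. This gives the stated norm. Averaging over $x\in V$ and $i$, and using the symmetry $x\leftrightarrow x^i$, we obtain

$$\mathbb E\langle y(x)-y(x^i),\Omega(x)-\Omega(x^i)\rangle=4\sum_{j=0}^m2^{-j}\sum_{B\in\mathcal B_j}\mathbb E\,y_B(x)\Omega_B(x)\ge2(m+1).$$

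Some pair $(x,i)$ attains at least the average. ∎

**Theorem 3.4** *There is a nonexpansive mapping $S:\ell_2\to KC(\ell_2)$, with all values in one compact set, having the following property. For every selection $s$ and every open ball $U$, there are $p_m,q_m\in U$ with $0<t_m:=\|p_m-q_m\|\to0$ and*

$$\langle s(p_m)-s(q_m),p_m-q_m\rangle\ge\frac1{42}\,t_m^2\sqrt{\log(1/t_m)}. \tag{3.6}$$

*In particular, no selection has modulus of continuity $o(t\sqrt{\log(1/t)})$ on any ball.*

*Proof* Identify $\ell_2$ with the $\ell_2$-sum of the spaces $\mathbb R^{2^m}\oplus\mathbb R^{2^{m+1}-1}$, $m\ge1$. For $p=(x^{(m)},v^{(m)})_{m\ge1}$, put

$$Sp=\prod_{m\ge1}\Big(\{0\}\times\frac{2^{-m}}6\,S_m\big(2^mx^{(m)}\big)\Big). \tag{3.7}$$

The $m$th factor lies in the ball of radius $2^{-m/2}$ about $0$, so all values lie in one compact set. Lemma 3.3(1) and (2.1) show that $S$ is nonexpansive.

Let $p$ be the centre of $U$. For $x\in V=\{\pm\pi/2\}^{2^m}$, let $p_m(x)$ be obtained by replacing the $m$th component of $p$ with

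$$2^{-m}\Big(x,\frac{\Omega(x)}{\sqrt{m+1}}\Big).$$

Both the old and the new component tend to zero as $m\to\infty$, uniformly in $x$. Thus all the points $p_m(x)$ lie in $U$ when $m$ is large.

The $m$th component of $s(p_m(x))$ has the form $(0,2^{-m}y(x)/6)$ with $y(x)\in S_m(x)$. Choose $x,i$ by Lemma 3.3(2), and put $p_m=p_m(x)$ and $q_m=p_m(x^i)$. These points differ only in the $m$th component. We have $t_m=2^{-m}\sqrt{\pi^2+4}$ and

$$\langle s(p_m)-s(q_m),p_m-q_m\rangle\ge\frac{4^{-m}\sqrt{m+1}}3=\frac{t_m^2\sqrt{m+1}}{3(\pi^2+4)}.$$

Since $\log(1/t_m)<m$ and $3(\pi^2+4)<42$, this proves (3.6). The last assertion follows from the Cauchy–Schwarz inequality. ∎

The preceding example needs a domain of large dimension. For a planar domain we use a different mechanism. A moving point tows a chain of rods of rapidly increasing lengths. Each rod activates only those plane waves whose crests are nearly parallel to it. These waves change slowly as the chain is towed. A selection, which depends on position alone, must nevertheless follow waves at every scale.

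**Lemma 3.5** *Let $k\ge1$ be an integer and put $N_k=24(k+1)^{k^2}$. There is a mapping $T_k:\mathbb R^2\to KC(\mathbb R^{2k^3})$, with values in the ball of radius $N_k$ about $0$, such that the following statements hold.*

1. *$\mathcal H(T_kx,T_kx')\le9\|x-x'\|$ for all $x,x'$.*
2. *For every selection $s$ of $T_k$ and every $x^0\in\mathbb R^2$, there are $x,x'\in x^0+[0,N_k]^2$ with*
$$\|x-x'\|=1,\qquad\|s(x)-s(x')\|\ge\sqrt k/17.$$

*Proof* **Construction.** Put $m=k^2$, and for $1\le j\le m$ let

$$R_j=(k+1)^j,\qquad r_j=R_j/k\ge1.$$

For $1\le a\le k$ and a unit vector $\omega\in\mathbb R^2$, let

$$\xi_a=\Big(\cos\frac{\pi a}k,\sin\frac{\pi a}k\Big),\qquad\chi_a(\omega)=\max\Big\{0,\,1-\frac k\pi|\langle\xi_a,\omega\rangle|\Big\}.$$

Call $a$ *active* for $\omega$ if $|\langle\xi_a,\omega\rangle|\le\pi/k$.

Write $|\langle\xi_a,\omega\rangle|=\sin\theta_a$, where $\theta_a\in[0,\pi/2]$ is the angle between the lines $\mathbb R\xi_a$ and $\omega^\perp$. The lines $\mathbb R\xi_a$ are spaced at angle $\pi/k$, and $2\theta_a/\pi\le\sin\theta_a\le\theta_a$. Active indices satisfy $\theta_a\le\pi^2/(2k)$, and some index satisfies $\theta_a\le\pi/(2k)$. Hence

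$$\text{at most four indices are active, and}\quad\sum_a\chi_a(\omega)\ge\tfrac12. \tag{3.8}$$

Given $x\in\mathbb R^2$ and unit vectors $\omega=(\omega_1,\dots,\omega_m)$, define the joints of the chain by

$$x_1=x,\qquad x_{j+1}=x_j-R_j\omega_j.$$

Define $\phi(x,\omega)\in\mathbb C^{mk}\cong\mathbb R^{2k^3}$ by

$$\phi_{j,a}(x,\omega)=r_j\,\chi_a(\omega_j)\exp\big(\mathrm i\langle\xi_a,x_j\rangle/r_j\big).$$

Let $T_kx$ be the convex hull of the compact set $\{\phi(x,\omega):\omega\in(\mathbb S^1)^m\}$. Every $y\in T_kx$ satisfies $|y_{j,a}|\le r_j$. By (3.8), it also satisfies $\|y\|\le2\sqrt m\,r_m=2R_m\le N_k$.

**Proof of (1).** Fix $x,x'$ and an initial state $\omega$, and put $v=x'-x$. Move the leading point along $x+\tau v$, $0\le\tau\le1$, and let the directions solve

$$R_j\dot\omega_j=w_j,\qquad\text{where}\quad v_1=v,\quad v_{j+1}=\langle v_j,\omega_j\rangle\omega_j,\quad w_j=v_j-v_{j+1}.$$

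Since $w_j\perp\omega_j$, this is a smooth differential equation on the compact torus $(\mathbb S^1)^m$. It has a solution on $[0,1]$. By induction, $\dot x_j=v_j$. Moreover, $\|v_j\|^2=\|v_{j+1}\|^2+\|w_j\|^2$, so

$$\sum_{j=1}^m\|w_j\|^2\le\|v\|^2,\qquad\|v_j\|\le\|v\|. \tag{3.9}$$

Along this motion, $\phi$ is a Lipschitz function of $\tau$. If $a$ is not active for $\omega_j$, then $\phi_{j,a}$ vanishes near the current time. If $a$ is active, then $|\langle\xi_a,v_{j+1}\rangle|\le\pi\|v\|/k$, because $v_{j+1}$ is parallel to $\omega_j$. In that case, for almost every $\tau$,

$$|\dot\phi_{j,a}|\le\frac{kr_j}\pi\|\dot\omega_j\|+|\langle\xi_a,v_j\rangle|\le\Big(\frac1\pi+1\Big)\|w_j\|+\frac\pi k\|v\|.$$

By (3.8), (3.9), Minkowski's inequality and $m=k^2$,

$$\|\dot\phi\|\le2\Big(\frac1\pi+1+\pi\Big)\|v\|\le9\|v\|.$$

Thus every generator of $T_kx$ lies within $9\|x-x'\|$ of a generator of $T_kx'$. Symmetry and passage to convex hulls prove (1).

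**Proof of (2).** Put $e_{j,a}(x)=\exp(-\mathrm i\langle\xi_a,x\rangle/r_j)$. For every state of the chain,

$$\|x_j-x\|\le\sum_{l<j}R_l\le r_j.$$

Therefore, by (3.8),

$$\operatorname{Re}\sum_a\phi_{j,a}(x,\omega)\,e_{j,a}(x)\ge r_j\cos(1)\sum_a\chi_a(\omega_j)\ge\frac{r_j}4.$$

This inequality is linear in $\phi$, so it holds for every point of $T_kx$.

Let $N=N_k$, and let $\mathbb E$ denote the average over the grid $Q=x^0+\{0,\dots,N-1\}^2$. Put $c_{j,a}=\mathbb E\,s_{j,a}e_{j,a}$. Then

$$\sum_a|c_{j,a}|\ge\frac{r_j}4. \tag{3.10}$$

For each $a$, choose a coordinate unit vector $b_a$ with $|\langle\xi_a,b_a\rangle|\ge1/\sqrt2$. The number $\beta=\langle\xi_a,b_a\rangle/r_j$ satisfies $|\beta|\le1$. Hence

$$|e^{\mathrm i\beta}-1|\ge2\sin(1/2)\,|\beta|\ge\frac2{3r_j}.$$

Write $D_bs(x)=s(x+b)-s(x)$. We have $e_{j,a}(x)=e^{\mathrm i\beta}e_{j,a}(x+b_a)$. The grids $Q$ and $Q+b_a$ differ in $2N$ points, and $|s_{j,a}|\le r_j$. It follows that

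$$\big|\mathbb E\,(D_{b_a}s_{j,a})e_{j,a}-(e^{\mathrm i\beta}-1)c_{j,a}\big|\le\frac{2r_j}N.$$

Summing over $a$ and using (3.10), we get

$$\sum_a\mathbb E\,|D_{b_a}s_{j,a}|\ge\frac16-\frac{2R_j}N\ge\frac1{12}.$$

By the Cauchy–Schwarz inequality, $\sum_a\mathbb E\,|D_{b_a}s_{j,a}|^2\ge1/(144k)$. Now sum over the $k^2$ values of $j$:

$$\mathbb E\|D_{(1,0)}s\|^2+\mathbb E\|D_{(0,1)}s\|^2\ge\frac k{144}.$$

Some grid edge therefore has squared increment at least $k/288>k/17^2$. ∎

**Theorem 3.6** *There is a nonexpansive mapping $S:\mathbb R^2\to KC(\ell_2)$, with all values in one compact set, such that no selection is Lipschitz on any disc. More precisely, no selection has modulus of continuity $O(t(\log(1/t))^\gamma)$ on any disc, for any $\gamma<1/4$.*

*Proof* For $l\ge1$, put $k_l=2^l$ and $t_l=N_{k_l}^{-2}$. Define

$$Sx=\prod_{l\ge1}\frac{t_l}{18l}\,T_{k_l}(x/t_l).$$

The $l$th factor lies in the ball of radius $1/N_{k_l}$ about $0$, so all values lie in one compact set. By Lemma 3.5(1) and (2.1), the square of the Lipschitz constant of $S$ is at most $\sum_l1/(4l^2)<1$.

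Let $s$ be a selection. For large $l$, a given disc contains a coordinate square of side $t_lN_{k_l}=1/N_{k_l}$. Apply Lemma 3.5(2) to the rescaled $l$th component of $s$. We obtain points $x,x'$ of the disc with

$$\|x-x'\|=t_l,\qquad\|s(x)-s(x')\|\ge t_l\,\frac{2^{l/2}}{306\,l}.$$

Since $\log(1/t_l)=O(l\,4^l)$, the theorem follows. ∎

We record three consequences.

**Corollary 3.7** *Let $H_1,H_2$ be real Hilbert spaces. Every nonexpansive mapping $S:H_1\to KC(H_2)$ has a Lipschitz selection if and only if $\dim H_1\le1$ or $\dim H_2<\infty$.*

*Proof* Sufficiency follows from Theorem 1.1. In the remaining case, embed $\ell_2$ isometrically in $H_2$ and compose the mapping of Theorem 3.6 with an orthogonal projection of $H_1$ onto a plane. ∎

**Corollary 3.8** *There is an absolute constant $c>0$ such that, for every $n\ge2$, some nonexpansive mapping $S:\mathbb R^2\to KC(\mathbb R^n)$ has no selection with Lipschitz constant less than $cn^{1/6}$.*

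*Proof* Take $T_k/9$ with $k=\lfloor(n/2)^{1/3}\rfloor$, and apply Lemma 3.5. ∎

**Corollary 3.9** *The mapping $S$ in (3.7) has no pseudocontractive selection. Moreover, there is no Hausdorff–Lipschitz mapping $T$ of type-one, with nonempty proximinal values, such that $Tp\subset Sp$ for all $p$. Both assertions also hold for the multivalued contractions $\lambda S$, $0<\lambda<1$.*

*Proof* The first assertion follows from (3.6). If such a mapping $T$ existed, (1.3) would make $P_T$ a single-valued Lipschitz selection of $S$, again contradicting (3.6). Multiplication by $\lambda$ changes only the constant in (3.6). ∎

## 4 Application to differential inclusions

Let $H$ be a real Hilbert space. Consider

$$\dot u(\tau)\in Su(\tau),\qquad u(0)=p, \tag{4.1}$$

where $S:H\to CC(H)$ is Lipschitz for the Hausdorff distance. Rescaling time allows us to assume that $S$ is nonexpansive.

In finite dimension, with compact values, the Steiner selection produces a flow whose trajectories solve (4.1). In infinite dimension, a continuous selection need not produce even one trajectory, since Peano's theorem fails [8]. A $\frac12$-Hölder selection need not give uniqueness. The modulus in Theorem 3.1 satisfies Osgood's condition and overcomes both difficulties.

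**Theorem 4.1** *Let $S:H\to CC(H)$ be nonexpansive. There is a continuous selection $s$ such that, for every $p\in H$, the equation*

$$\dot u=s(u),\qquad u(0)=p$$

*has a unique solution $u_p:\mathbb R\to H$. For every bounded set $U$ and every $T>0$, there is a constant $C$ with*

$$\|u_p(\tau)-u_q(\tau)\|\le C\,t\exp\Big(T\sqrt{8\log(2/t)}\Big) \tag{4.4}$$

*whenever $p,q\in U$, $0<t=\|p-q\|\le1$ and $|\tau|\le T$. Thus the mappings $p\mapsto u_p(\tau)$ form a group of homeomorphisms, each Hölder continuous on bounded sets with every exponent less than one.*

*For the mapping (3.7), no choice of solutions $u_p$ of (4.1) makes $p\mapsto u_p(\tau)$ Lipschitz on a ball, for any $\tau\ne0$.*

*Proof* Take $s_n$ and $s=s_\infty$ from Theorem 3.1. By (3.2),

$$\|s_n(x)\|\le\|y_0\|+3\|x-x_0\|,\qquad0\le n\le\infty.$$

Hence all trajectories of these fields starting in $U$ remain in one bounded set for $|\tau|\le T$. On that set, $\|s_l-s_n\|\le C_12^{-n}$ whenever $n\le l\le\infty$.

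For finite $n$, let $u_p^n$ be the trajectory of the Lipschitz field $s_n$ starting at $p$. Let $u$ be any trajectory of $s_l$, $n\le l\le\infty$, starting at $q\in U$. Gronwall's inequality gives

$$\sup_{|\tau|\le T}\|u(\tau)-u_p^n(\tau)\|\le\big(\|p-q\|+C_1T2^{-n}\big)e^{T\sqrt{8n}}.$$

Note that $2^{-n}e^{T\sqrt{8n}}\to0$. Taking $q=p$ and $l$ finite shows that $u_p^n$ converges uniformly on $[-T,T]$. Passing to the limit in the integral equation shows that the limit is a trajectory of $s$. Taking $q=p$ and $l=\infty$ proves uniqueness, and hence the group property. Comparing both $u_p$ and $u_q$ with $u_p^n$, for $n=\lceil\log(1/t)\rceil$, gives the stated estimate.

For the last assertion, observe that every value of (3.7) has zero $x$-components, while $Sp$ depends only on the $x$-components of $p$. Along any absolutely continuous solution of (4.1), we therefore have $Su_p(\tau)=Sp$. Since $Sp$ is closed and convex,

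$$\frac{u_p(\tau)-p}\tau\in Sp.$$

The left side is a selection of $S$. By Theorem 3.4, it is not Lipschitz on any ball. ∎

## 5 Numerical example

The best Lipschitz constant $K_m$ of a selection of (3.3) can be determined within a factor $\pi/2$.

Lemma 3.3(2) and the Cauchy–Schwarz inequality give an edge of length $\pi$ on which a selection changes by at least $\sqrt{m+1}$. Conversely, $\Omega/2$ is a selection. Each of the $m+1$ levels of $\Omega$ is nonexpansive, because

$$|\partial_v\Omega_B|^2\le p_B\sum_{i\in B}v_i^2\le\sum_{i\in B}v_i^2.$$

Consequently,

$$\frac{\sqrt{m+1}}\pi\le K_m\le\frac{\sqrt{m+1}}2.$$

| $m$ | Dimension of the domain | Lower bound for $K_m$ | Upper bound for $K_m$ |
|---|---|---|---|
| 3 | $8$ | 0.63 | 1 |
| 15 | $2^{15}$ | 1.27 | 2 |
| 99 | $2^{99}$ | 3.18 | 5 |
| 399 | $2^{399}$ | 6.36 | 10 |

In every row, the multivalued mapping itself has Lipschitz constant at most $6$.

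## 6 Conclusion

Convex-valued nonexpansive mappings between Hilbert spaces always have selections with modulus $O(t\sqrt{\log(1/t)})$ on bounded sets, and this is optimal when both spaces are infinite dimensional. For compact convex values, Lipschitz selections are guaranteed exactly when the domain has dimension at most one or the target is finite dimensional. A fixed point method that dispenses with the type-one and endpoint conditions therefore cannot, in general, rest on a Lipschitz or pseudocontractive selection.

Two quantitative questions remain open here. For a domain of fixed finite dimension at least two and an infinite-dimensional target, our results place the critical power of the logarithm between $1/4$ and $1/2$. For a planar domain and target $\mathbb R^n$, they place the best Lipschitz constant between $cn^{1/6}$ and $\sqrt n$.
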